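# How Well a Random Design Determines a Multivariate Regression Function

Claude

*Autonomous unpublished manuscript*

Let $h$ be a function on $[0,1]^M$ that has smoothness $p$ and is a specified sum of terms in at most $d$ variables, and let $\nu$ be the number of terms in exactly $d$ variables. Suppose $h$ is observed without error at $n$ random points. If $\nu\le2$, the observations determine $h$ uniformly to within $n^{-p/d}$ times a power of $\log n$. If $\nu\ge3$, the worst-case error, even at a single point, is $n^{-p/d}\exp\{\Theta(\sqrt{\log n})\}$. The constant in the exponent is found for a class of models that includes all those whose maximal terms have the same order. For additive functions of $M\ge3$ variables, the error is $n^{-p}\exp\{(1+o_P(1))\sqrt{2p\log(M-1)\log n}\}$. Parallel results are obtained for bounded observation errors and for the $L_\infty$ stability of regression splines.

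*AMS 2020 subject classifications.* Primary 62G08; secondary 41A15, 41A25, 60C05.

*Key words and phrases.* Interactions, identifiability, radius of information, norming constant, polynomial splines.

## 1. Introduction.

Three familiar models for a regression function of three variables are

$$\mu(\mathbf x)=\mu_1(x_1)+\mu_2(x_2)+\mu_3(x_3),\tag{1}$$

$$\mu(\mathbf x)=\mu_{12}(x_1,x_2)+\mu_{13}(x_1,x_3),\tag{2}$$

$$\mu(\mathbf x)=\mu_{12}(x_1,x_2)+\mu_{13}(x_1,x_3)+\mu_{23}(x_2,x_3).\tag{3}$$

Let $d$ be the largest number of variables in a term, and let $p$ measure smoothness. Stone (1991, 1994) showed that least squares splines attain the $L_2$ rate $n^{-p/(2p+d)}$ in such models. In this sense a model behaves like one function of $d$ variables, however many terms it has. The first theorem of Stone (1991) concerns the design alone: with probability tending to one, a spline of the specified form that vanishes at the design points is zero.

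We ask the corresponding question about the model itself. *How large can a smooth function of the specified form be if it vanishes at every design point?* The answer is the worst-case error that remains when there is no noise. It also bounds the worst-case risk of every estimate from below, conditionally on the design and whatever the noise, because such a function and its negative generate the same data.

For one function of $d$ variables the answer is of order $(n^{-1}\log n)^{p/d}$, and it is set by the largest hole in the design. One might expect the same answer for every model, apart from logarithms. This is correct for (2), but not for (1) or (3). For (1) the answer exceeds $n^{-p}$ by a factor of about $\exp\sqrt{2p\log2\,\log n}$. For (3) it exceeds $n^{-p/2}$ by a factor of about $\exp\sqrt{p\log2\,\log n}$. The loss occurs at any prescribed point, so it is not caused by unusually large holes.

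Informally, the mechanism is as follows. Suppose $\nu$ terms involve $d$ variables. A bump placed in one of them is detected by the design points beneath it. At each of these points it can be cancelled by bumps in the other $\nu-1$ terms. The new bumps are lower by the factor $\nu-1$, so they can be narrower. They are detected by further design points, and the process repeats. Once the bumps are narrower than the spacing of the design, it dies out. It must not exhaust the sample before then, and this allows a number of generations of order $\sqrt{\log n}$.

Our main purpose is to prove that this cascade can be carried out despite its many self-intersections, and that nothing does essentially better. The same arguments make Stone's identifiability theorem quantitative in the $L_\infty$ norm.

## 2. Statement of results.

Set $\mathcal X=[0,1]^M$, and let $\mathbf X_1,\dots,\mathbf X_n$ be the design points.

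CONDITION 1. The design points are independent, with a common density $f$ such that $M_1^{-1}\le f\le M_2$ on $\mathcal X$ for some positive constants $M_1,M_2$.

Let $\mathcal S$ be a collection of subsets of $\{1,\dots,M\}$ that is closed under taking subsets, with $d=\max_{s\in\mathcal S}\#(s)\ge1$. Write $\mathcal H_s$ for the bounded Borel functions on $\mathcal X$ that depend only on $x_l$, $l\in s$, and set $\mathcal H=\sum_{s\in\mathcal S}\mathcal H_s$. Set

$$\mathcal T=\{s\in\mathcal S:\#(s)=d\},\qquad \nu=\#(\mathcal T).$$

Let $s_-$ be the intersection of the members of $\mathcal T$, let $s_+$ be the intersection of the maximal members of $\mathcal S$, and set $d_\pm=d-\#(s_\pm)$. If $\nu\ge2$, then $1\le d_-\le d_+\le d$. We have $d_-=d_+$ when all maximal members have the same size. We have $d_-=d_+=d$ when no variable is shared by all members of $\mathcal T$.

Write $p=m+\beta$, where $m\ge0$ is an integer and $0<\beta\le1$. Let $\mathcal F$ consist of the functions in $\mathcal H$ whose partial derivatives of orders $0,\dots,m$ are continuous and bounded by one, those of order $m$ being Hölder continuous with exponent $\beta$ and constant one. For $\varepsilon\ge0$, set

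$$R_n(\mathbf x,\varepsilon)=\sup\{|h(\mathbf x)|:h\in\mathcal F,\ \max_i|h(\mathbf X_i)|\le\varepsilon\},\qquad R_n(\varepsilon)=\sup_{\mathbf x}R_n(\mathbf x,\varepsilon).$$

These are the radii of information of optimal recovery. Suppose we know that $\mu\in\mathcal F$ and that $|Y_i-\mu(\mathbf X_i)|\le\varepsilon$ for all $i$. Given the design, no estimate has worst-case error at $\mathbf x$ below $R_n(\mathbf x,\varepsilon)$. Conversely, every member of $\mathcal F$ that fits the data to within $\varepsilon$ has error at most $2R_n(\mathbf x,\varepsilon)$. For the best deterministic designs, $R_n(0)$ is of order $n^{-p/d}$; this is attained by grids on the faces $\{\mathbf x:x_l=0\text{ for }l\notin s\}$, $s\in\mathcal S$.

"With high probability" means with probability tending to one as $n\to\infty$.

THEOREM 1. *Suppose Condition 1 holds and $\nu\le2$. Then there is a constant $A$ such that, with high probability, $R_n(0)\le n^{-p/d}(\log n)^A$.*

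CONDITION 2. $\varepsilon_n\ge0$ and $(\log n)^{-1/2}\log\max(1,n^{p/d}\varepsilon_n)\to\tau\in[0,\infty)$.

Exact data satisfy this condition with $\tau=0$. For $\nu\ge3$, set

$$\kappa_\pm=d^{-1}\sqrt{2p\,d_\pm\log(\nu-1)}.$$

THEOREM 2. *Suppose Conditions 1 and 2 hold and $\nu\ge3$. Let $\mathbf x\in\mathcal X$ and $\eta>0$. Then, with high probability,*

$$\sqrt{\tau^2+\kappa_-^2}-\eta\le\frac{\log[n^{p/d}R_n(\mathbf x,\varepsilon_n)]}{\sqrt{\log n}}\le\frac{\log[n^{p/d}R_n(\varepsilon_n)]}{\sqrt{\log n}}\le\sqrt{\tau^2+\kappa_+^2}+\eta.$$

Thus a random design is optimal up to logarithms if and only if $\nu\le2$. When $d_-=d_+$, the two bounds in Theorem 2 agree. In particular, we have the following result.

COROLLARY 1. *Suppose Condition 1 holds, $M\ge3$, and $\mathcal S$ consists of all sets of size at most $d$, where $d<M$. Then*

$$R_n(0)=n^{-p/d}\exp\left\{(1+o_P(1))\sqrt{\frac{2p}{d}\log\left[\binom Md-1\right]\log n}\right\},$$

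*and the same holds for $R_n(\mathbf x,0)$ at each $\mathbf x\in\mathcal X$.*

Unlike Stone's rate, this one depends on $M$.

We turn to splines. Divide $[0,1]$ into $K=K_n$ equal intervals $I_1,\dots,I_K$, and consider the splines of degree $m$ on this partition with any fixed order of continuity below $m$. Let $\mathcal G_s$ be the tensor product of these spaces in the variables $x_l$, $l\in s$, and set $\mathcal G=\sum_{s\in\mathcal S}\mathcal G_s$. The norming constant of the design is

$$\Lambda_n=\sup\{\|g\|_\infty:g\in\mathcal G,\ \max_i|g(\mathbf X_i)|\le1\}.$$

The space $\mathcal G$ is identifiable in Stone's sense exactly when $\Lambda_n<\infty$.

THEOREM 3. *Suppose Condition 1 holds and $\nu\ge2$. Then $\Lambda_n=O_P(1)$ if and only if $K^d=O(n^{1-\delta})$ for some $\delta>0$.*

CONDITION 3. The ratio $\Delta=n/K^d$ tends to infinity, and $\log\Delta=o(\log n)$.

THEOREM 4. *Suppose Conditions 1 and 3 hold, $\nu\ge3$ and $0<\eta<1$. Then, with high probability,*

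$$\log\Lambda_n\ge(1-\eta)\,\frac{d_-}{d}\,\frac{\log n}{\log\Delta}\,\log(\nu-1).$$

*If also $\log\log n=o(\log\Delta)$, then, with high probability,*

$$\log\Lambda_n\le(1+\eta)\,\frac{d_+}{d}\,\frac{\log n}{\log\Delta}\,\log(\nu-1).$$

The least squares fit reproduces $\mathcal G$, so its norm as a map from $\ell_\infty^n$ to $L_\infty$ is at least $\Lambda_n$. For a single tensor product space, this norm is bounded in probability when $K^d\log n=o(n)$ [Huang (2003), extending de Boor (1976)]. The same condition makes the empirical and theoretical $L_2$ norms equivalent on $\mathcal G$ for every $\mathcal S$ [see Cohen, Davenport and Leviatan (2013)]. The polynomial margin $n^\delta$ in Stone's growth condition is therefore unnecessary for $L_2$ stability. Theorem 3 shows that such a margin is necessary for $L_\infty$ stability whenever $\nu\ge2$. If $\nu\ge3$ and $\Delta$ is of order $(\log n)^2$, the norm is at least $n^{c/\log\log n}$ for some $c>0$.

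For one function of $d$ variables, the rate $(n^{-1}\log n)^{p/d}$ can be found in Bauer, Devroye, Kohler, Krzyżak and Walk (2017) and in Krieg and Sonnleitner (2020). Sonnleitner and Ullrich (2023) survey the many settings in which random points are optimal up to logarithms. Tyagi and Vybíral (2018) recover sums of low-order terms from chosen points, and Foucart and Shao (2026) study worst-case completion of tensors with approximately few ANOVA terms.

The closest work known to us is that of Dai and Prymak (2026). In discretizing the uniform norm for hyperbolic cross polynomials, they prove a random norming theorem for sums of spaces of piecewise constant functions whose conditional expectations commute. The "if" part of Theorem 3 is a result of that kind, and we do not regard it as new in substance. Our contributions are the lower bounds, the upper bounds that match them, and the resulting classification of models.

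We do not determine the best power of the logarithm in Theorem 1. Nor do we determine the constants in Theorems 2 and 4 when $d_-<d_+$, as happens for the maximal sets $\{1,2\},\{1,3\},\{1,4\},\{5\}$. The functions in our lower bounds depend on the design, so the results do not contradict the $L_\infty$ rate conjectured by Stone (1991) for a fixed regression function.

## 3. Proofs.

The upper bounds repeatedly correct a residual using fresh batches of data, as in the golfing scheme of Gross (2011). The lower bounds use signed functions on trees, a device that Guruswami, Manohar and Mosheiff (2022) used to find vectors near the kernel of a sparse random matrix. The work here lies in obtaining the same factor $\nu-1$, over the same number of steps, from both.

Set $\lambda=\log n$. The letter $C$ denotes constants that may change from one use to the next and do not depend on $n$, $\mathbf x$, $j$, $K$ or the integer $N$ below. Norms $\|\cdot\|_\gamma$ refer to Lebesgue measure. Condition 1 is assumed throughout, and $n$ is taken to be large.

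LEMMA 1. *The probability space can be enlarged so that, with high probability, the design contains a sample of $\lfloor n/(2M_1)\rfloor$ independent uniform points and is contained in a Poisson process $\Xi$ of constant intensity $2M_2n$.*

PROOF. The density $f$ is a mixture in which the uniform density has weight $M_1^{-1}$, so the first assertion follows from the law of large numbers. For the second, extend the design to an infinite sequence and keep an independent Poisson number of terms with mean $2n$. Then add an independent Poisson process of intensity $2n(M_2-f)$. □

Let $A_s$ integrate out the variables $x_l$, $l\notin s$. Then $A_rA_s=A_{r\cap s}$, and the product of $I-A_s$ over the maximal $s\in\mathcal S$ annihilates $\mathcal H$. Expanding this product gives

$$h=\sum_{s\in\mathcal S}c_sA_sh,\qquad h\in\mathcal H,\tag{4}$$

where $c_s=1$ for $s\in\mathcal T$ and $c_s=0$ unless $s\supset s_+$.

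LEMMA 2. *For positive integers $K$ and $N$, there is a kernel $\psi$ on $[0,1]^2$ with the following properties.*

(i) *$\psi(x,y)=0$ unless $x$ and $y$ lie in the same $I_k$, and $\int\psi(x,y)g(y)\,dy=g(x)$ whenever $g$ is a polynomial of degree at most $m$ on each $I_k$.*

(ii) *$|\psi|\le CNK$, and the integral of $|\psi|$ in either variable is at most $1+C/N$.*

(iii) *$\psi(x,\cdot)$ is a polynomial of degree at most $m$ on each of the $NK$ equal subintervals of $[0,1]$.*

PROOF. Let $\Pi$ be the orthogonal projection onto the piecewise polynomials in (i), and let $V$ average over the $NK$ subintervals. Take $\psi$ to be the kernel of $V+(I-V)\Pi$. Properties (i) and (iii) are immediate. On $I_k\times I_k$, the kernel of $\Pi$ has $x$-derivative bounded by $CK^2$, so the kernel of $(I-V)\Pi$ is bounded by $CK/N$. This gives (ii). □

Set $\psi_s(\mathbf x,\mathbf y)=\prod_{l\in s}\psi(x_l,y_l)$ and

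$$\Psi h(\mathbf x)=\sum_{s\in\mathcal S}c_s\int\psi_s(\mathbf x,\mathbf y)h(\mathbf y)\,d\mathbf y.$$

Since $\int\psi(x,y)\,dy=1$, (4) shows that $\Psi$ agrees on $\mathcal H$ with the operator having kernel $\psi_{\{1,\dots,M\}}$. By Lemma 2 and Taylor's theorem,

$$\Psi g=g\quad(g\in\mathcal G),\qquad\|\Psi h-h\|_\infty\le CK^{-p}\quad(h\in\mathcal F).\tag{5}$$

For the upper bounds, set $L=\lceil\lambda\rceil$ and $n_0=\lfloor n/(2M_1L^3)\rfloor$. Consider $L$ independent batches of $n_0$ independent uniform points, and let $\operatorname{Av}_j$ denote averaging over the $j$th batch. Choose positive integers $N,K_0,\dots,K_L$ such that

$$N^2\le K_0\le K_1\le\dots\le K_L,\qquad\theta_j:=(NK_j)^d/n_0\le N^{-2d-2}.\tag{6}$$

Let $\psi_{js}$ and $\Psi_j$ correspond to $K=K_j$, and set

$$U_{js}w(\mathbf y)=\int\psi_{js}(\mathbf z,\mathbf y)w(\mathbf z)\,d\mathbf z,\qquad\hat U_{js}w(\mathbf y)=\operatorname{Av}_j[\psi_{js}(\cdot,\mathbf y)w],\qquad D_{js}=U_{js}-\hat U_{js}.$$

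Given $\mathbf x\in\mathcal X$, define recursively

$$w_{0s}=\psi_{0s}(\mathbf x,\cdot),\qquad w_j=\sum_{s\in\mathcal S}c_sw_{js},\qquad w_{js}=D_{js}w_{j-1}\quad(j\ge1).$$

Finally, set $\omega_j=\sup_{\mathbf x}E\|w_j\|_1$.

LEMMA 3. *Suppose (6) holds. Then, for $0\le j\le L$,*

$$\omega_j^2\le C^{j+1}N^dK_0^{d_+}\theta_1\cdots\theta_j\tag{7}$$

*and*

$$\omega_j\le CN^{2d}\,[\max(\nu-1,1)+C/N]^j.\tag{8}$$

PROOF. For nonrandom $w$, the variance formula and Lemma 2(ii) give

$$E\|D_{js}w\|_2^2\le Cn_0^{-1}(NK_j)^{\#(s)}\|w\|_2^2.\tag{9}$$

The $j$th batch is independent of $w_{j-1}$, so $E\|w_j\|_2^2\le C^{j+1}(NK_0)^d\theta_1\cdots\theta_j$. Since $c_s=0$ unless $s\supset s_+$, we have $w_j(\mathbf y)=0$ unless $|y_l-x_l|\le(j+1)/K_0$ for all $l\in s_+$. This set has volume at most $[2(j+1)/K_0]^{d-d_+}$, and (7) follows from the Schwarz inequality.

To prove (8), choose $\zeta\in[0,1]$ with $K_0^{\zeta/2}=N$, and define $\gamma\in[1,2]$ by $1/\gamma=1-\zeta/2$. For random $w$, write $\|w\|_*=(E\|w\|_\gamma^\gamma)^{1/\gamma}$. We regard our operators as maps from functions on $\mathcal X$ to functions on the product of the sample space and $\mathcal X$. By the Riesz–Thorin theorem, such a map with $L_1$ norm at most $a$ and $L_2$ norm at most $a'$ has $L_\gamma$ norm at most $a^{1-\zeta}a'^{\,\zeta}$. We need three estimates.

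First, let $\#(s)<d$. Then $D_{js}$ has $L_1$ norm at most $C$ and, by (6) and (9), $L_2$ norm at most $CK_0^{-1/2}$. Hence

$$\|D_{js}w\|_*\le CN^{-1}\|w\|_\gamma,\qquad\#(s)<d.\tag{10}$$

Second, let $t\in\mathcal T$. By Lemma 2(ii), the $L_1$ norms of $U_{jt}$ and $\hat U_{jt}$ and the $L_2$ norm of $U_{jt}$ are at most $1+C/N$. By (6) and (9), so is the $L_2$ norm of $\hat U_{jt}$. Hence

$$\|U_{jt}w\|_*,\ \|\hat U_{jt}w\|_*\le(1+C/N)\|w\|_\gamma.\tag{11}$$

Third, suppose $w\in\mathcal H_t$ is a polynomial of degree at most $m$ in each variable on every cube $Q'$ of the grid of side $1/(NK_{j-1})$ in the variables of $t$. If $\mathbf y$ lies over a cube $Q$ of the grid of side $1/K_j$, the variance formula gives

$$E|D_{jt}w(\mathbf y)|^\gamma\le(C\theta_j)^{\gamma/2}\sup_Q|w|^\gamma.$$

The cubes $Q$ that meet a given $Q'$ have total volume at most $(3N)^d\operatorname{vol}(Q')$. Also, $\operatorname{vol}(Q')\sup_{Q'}|w|^\gamma\le C\int_{Q'}|w|^\gamma$ by the equivalence of norms on polynomials. Integrating over $\mathbf y$, we get

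$$\|D_{jt}w\|_*\le C\theta_j^{1/2}N^d\|w\|_\gamma\le CN^{-1}\|w\|_\gamma.\tag{12}$$

By conditioning, (10)–(12) also hold for random $w$ independent of the $j$th batch, with $\|w\|_*$ on the right.

Set $a_j=\sum_{s\in\mathcal S}\|w_{js}\|_*$. We have $\|w_{0s}\|_\gamma\le C(NK_0)^{d\zeta/2}\le CN^{2d}$, so $a_0$ and $a_1$ are at most $CN^{2d}$. By (10),

$$\|w_{js}\|_*\le Ca_{j-1}/N,\qquad\#(s)<d,\quad j\ge1.\tag{13}$$

Now let $j\ge2$ and $t\in\mathcal T$, and consider the terms of $w_{jt}=\sum_sc_sD_{jt}w_{j-1,s}$. The term $s=t$ has norm at most $Ca_{j-1}/N$, by (12) and Lemma 2(iii). A term with $\#(s)<d$ has norm at most $Ca_{j-2}/N$, by (11) and (13). If $s\in\mathcal T$ and $s\ne t$, then

$$U_{jt}w_{j-1,s}=U_{jt}A_tw_{j-1,s}=U_{jt}w_{j-1,s\cap t},$$

because $\int\psi(x,y)\,dy=1$. Since $\#(s\cap t)<d$, (11) and (13) yield

$$\|D_{jt}w_{j-1,s}\|_*\le(1+C/N)\|w_{j-1,s}\|_*+Ca_{j-2}/N.$$

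Each $s\in\mathcal T$ has $c_s=1$ and occurs in this way for $\nu-1$ values of $t$. Consequently,

$$a_j\le(\nu-1+C/N)a_{j-1}+Ca_{j-2}/N.$$

Since $E\|w_j\|_1\le Ca_j$, (8) follows by induction. □

LEMMA 4. *Suppose (6) holds and $\theta_L\to0$. Then, for any nonrandom $\varepsilon=\varepsilon_n\ge0$, with high probability,*

$$R_n(\varepsilon)\le CK_0^{-p}+C\sum_{j=1}^L(K_j^{-p}+\varepsilon)\,\omega_{j-1}.\tag{14}$$

*If $K_j=K$ for all $j$, then, with high probability,*

$$\Lambda_n\le C\sum_{j=0}^{L-1}\omega_j.\tag{15}$$

PROOF. By construction, $\int w_0h=\Psi_0h(\mathbf x)$ and

$$\int w_jh=\int w_{j-1}\Psi_jh-\operatorname{Av}_j[w_{j-1}\Psi_jh].$$

Suppose $|h|\le\varepsilon$ on the batches and $\|\Psi_jh-h\|_\infty\le e_j$ for each $j$. Summing the differences $\int w_{j-1}h-\int w_jh$ gives

$$|h(\mathbf x)|\le e_0+Z+\|w_L\|_1\|h\|_\infty,\qquad Z=\sum_{j=1}^L(e_j+\varepsilon)\big(\|w_{j-1}\|_1+\operatorname{Av}_j|w_{j-1}|\big).$$

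The variables $Z$ and $\|w_L\|_1$ do not depend on $h$. With probability at least $1/2$, both are at most four times their means.

The uniform sample in Lemma 1 is large enough for $L^2$ independent repetitions of this construction. For a given $\mathbf x$, they all fail with probability at most $2^{-L^2}$. Thus, with high probability,

$$|h(\mathbf x)|\le e_0+8\sum_{j=1}^L(e_j+\varepsilon)\omega_{j-1}+4\omega_L\|h\|_\infty$$

for every $\mathbf x$ in a prescribed grid of at most $n^C$ points and every $h$ with $\max_i|h(\mathbf X_i)|\le\varepsilon$ and $\|\Psi_jh-h\|_\infty\le e_j$ for all $j$. By (7), $\omega_L^2\le Cn(C\theta_L)^L$, which tends to zero faster than any power of $n$.

For (14), take $e_j=CK_j^{-p}$, as (5) permits, and a grid on whose cells the members of $\mathcal F$ vary by at most $n^{-p}$. For (15), take $e_j=0$, $\varepsilon=1$, and the product grid having $m+1$ equally spaced interior points in each $I_k$. For $g\in\mathcal G$, the norm $\|g\|_\infty$ is at most $C$ times the maximum of $|g|$ on this grid, so the term $4\omega_L\|g\|_\infty$ can be absorbed. □

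PROOF OF THEOREM 1. Take $N=L$ and $K_j=\lfloor(n_0L^{-3d-2})^{1/d}\rfloor$ for all $j$. By (8), $\omega_j\le CL^{2d}$. Now apply (14). □

PROOF OF THE UPPER BOUND IN THEOREM 2. Fix $u>\sqrt{\tau^2+\kappa_+^2}$, and choose $v>\tau$ with $u^2-v^2>\kappa_+^2$. Set $b=\nu-1$, $N=L$,

$$u_j=\max(u\sqrt\lambda-j\log b,\ v\sqrt\lambda),\qquad K_j=\lceil n^{1/d}e^{-u_j/p}\rceil.$$

Then $\log\theta_j=-du_j/p+O(\log\lambda)$, so Lemma 4 applies. Moreover, $K_j^{-p}+\varepsilon_n\le2n^{-p/d}e^{u_j}$.

Set $j_0=\lfloor(u-v)\sqrt\lambda/\log b\rfloor$. Summing an arithmetic progression gives

$$\log(\theta_1\cdots\theta_{j_0})=-\frac{d(u^2-v^2)}{2p\log b}\,\lambda+o(\lambda).$$

The fraction exceeds $d_+/d$, so (7) gives $\omega_j\le1$ for $j\ge j_0$. For $1\le j\le j_0$, (8) gives $e^{u_j}\omega_{j-1}\le CL^{2d}e^{u\sqrt\lambda}$. By (14), with high probability,

$$R_n(\varepsilon_n)\le CL^{2d+1}n^{-p/d}e^{u\sqrt\lambda}.$$

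Since $u>\sqrt{\tau^2+\kappa_+^2}$ was arbitrary, the bound follows. □

PROOF OF THE UPPER BOUNDS IN THEOREMS 3 AND 4. Take $K_j=K$. If $K^d=O(n^{1-\delta})$, take $N=1$. Then $\omega_j^2\le C^{j+1}\min(1,n^{1-j\delta/2})$ by Lemma 3, so the sum in (15) is bounded.

For Theorem 4, let $N$ be a large constant. Then $\theta_j=\Delta^{-1+o(1)}$. Set $j_0=\lceil(1+\eta/2)d_+\lambda/(d\log\Delta)\rceil$, which tends to infinity. By (7), $\omega_j\le2^{j_0-j}$ for $j\ge j_0$. Hence (8) and (15) give $\Lambda_n\le CN^{2d}(\nu-1+C/N)^{j_0}$ with high probability. This implies the stated bound when $N$ is large enough. □

We now prepare for the lower bounds, assuming that $\nu\ge2$. Distances in each coordinate are measured modulo one. The *cylinder* with center $\mathbf z$, type $t\in\mathcal T$ and radius $\rho$ is

$$\{\mathbf y:|y_l-z_l|\le\rho\text{ for }l\in t\}.$$

From here on, $L$ denotes any nonnegative integer with $L=O(\lambda)$. Let $\rho_0\ge\dots\ge\rho_L>0$ be radii with $\rho_0=n^{-1/d+o(1)}$. Fix an integer $T>\nu$ and a cyclic ordering of $\mathcal T$. Call a level $j\ge1$ *forced* if $j\bmod T\in\{1,\dots,\nu-1\}$, and *free* otherwise.

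We construct a random tree whose nodes are alternately points and cylinders. The root is the point $\mathbf x$, at level 0. The children of a point at level $j\le L$ are cylinders at level $j$, centered at that point and having radius $\rho_j$. Their types are chosen as follows.

- The root has one child $\Gamma_0$, of any fixed type.
- A point at a forced level has one child, whose type is the successor of the type of the point's parent.
- A point at a free level has one child of each type other than that of its parent.

The children of a cylinder at level $j$ are at level $j+1$. They are the points of an independent Poisson process of intensity $2M_2n$ on that cylinder. Points at level $L+1$ have no children.

The cylinders adjacent to any one point have distinct types. Every descending path with $\ell=4T$ edges contains cylinders of all types. With

$$\Delta_j=2M_2n\nu(2\rho_j)^d,$$

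the expected number of points at level $j+1$ is at most $\Delta_0\cdots\Delta_j$.

To couple the tree with the process $\Xi$ of Lemma 1, treat the cylinders one at a time, level by level. On the part of a cylinder not covered by earlier ones, use the points of $\Xi$. On the remainder, use a new independent Poisson process. Given what has been revealed, $\Xi$ is still Poisson on the uncovered region, so the tree has the required distribution. Thus, with high probability,

$$\text{every design point that lies in a cylinder of the tree is a point of the tree.}\tag{16}$$

A cylinder $\Gamma$ is *spoiled* if, after its radius is doubled, it contains a point of the tree that is not adjacent to $\Gamma$. Two cylinders are *separated* if their distance in the tree exceeds $4\ell+2$. The *shape* of the tree consists of its graph and its types, without the locations. Let $n_1$ be the number of nodes, let $n_2$ be the largest number of nodes within tree distance $2\ell$ of one node, and set

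$$\sigma=4(L+2)\rho_0=n^{-1/d+o(1)},\qquad\pi=n_2\sigma+n_1\sigma^{d_-}.$$

LEMMA 5. *Conditionally on the shape, any one cylinder is spoiled with probability at most $\pi$, and any $3k$ pairwise separated cylinders are all spoiled with probability at most $(8\pi)^k$.*

PROOF. Translate the tree by an independent uniform vector. This changes neither the shape nor the set of spoiled cylinders. Call the coordinate $z_l$ of a point *fresh* if the point is the root or if $l$ is not in the type of its parent. Given the shape, the fresh coordinates are independent and uniform.

The *source* of $z_l$ is the $l$th coordinate of the nearest ancestor of $\mathbf z$, possibly $\mathbf z$ itself, at which that coordinate is fresh. It differs from $z_l$ by at most $(L+1)\rho_0$. If $l\notin s_-$, that ancestor is within tree distance $\ell$ of $\mathbf z$. Two coordinates $z_l$ and $z_l'$ have the same source variable if and only if $l$ belongs to the type of every cylinder on the path from $\mathbf z$ to $\mathbf z'$.

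Let $\Gamma$ have center $\mathbf z$ and type $t$, and let $\mathbf z'$ be a point not adjacent to $\Gamma$. Let $r=r(\Gamma,\mathbf z')\subset t\setminus s_-$ be the set of $l\in t$ for which $z_l$ and $z_l'$ have different source variables. The path from $\mathbf z$ to $\mathbf z'$ contains a cylinder of a type other than $t$, so $r$ is nonempty. If the path has at least $2\ell$ edges, it contains all types, so $\#(r)=d_-$. Therefore

$$\sum_{\mathbf z'}\sigma^{\#(r(\Gamma,\mathbf z'))}\le\pi.\tag{17}$$

Let $B(\Gamma,\mathbf z')$ be the event that the two sources differ by at most $\sigma/2$ for every $l\in r$. It has probability $\sigma^{\#(r)}$, and it occurs whenever $\mathbf z'$ spoils $\Gamma$. This proves the first assertion.

Next, let $\Gamma_1,\dots,\Gamma_{3k}$ be pairwise separated, with centers $\mathbf z_i$, and let $\mathbf z_i'$ be a point not adjacent to $\Gamma_i$. Write $V_i$ and $V_i'$ for the sets of source variables of $\mathbf z_i$ and $\mathbf z_i'$ that enter $B(\Gamma_i,\mathbf z_i')$. By definition, $V_i\cap V_i'=\emptyset$. By separation, the sets $V_i$ are disjoint, and each $V_i'$ meets at most one of them.

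Join $i$ to $i'$ when $V_i'$ meets $V_{i'}$. Every subgraph of the resulting graph has no more edges than vertices, so the graph is 3-colorable. Hence there is a set $J$ of $k$ indices such that

$$V_i'\cap V_{i'}=\emptyset,\qquad i,i'\in J.\tag{18}$$

Suppose (18) holds, and condition on all fresh coordinates outside $\bigcup_{i\in J}V_i$. The events $B(\Gamma_i,\mathbf z_i')$, $i\in J$, are then independent, with the probabilities found above. Sum over the at most $8^k$ sets $J$, and over the choices of $(\mathbf z_i')_{i\in J}$ satisfying (18). The second assertion follows from (17). □

A large tree may have many spoiled cylinders, and we must avoid them. Working upward from the leaves, call a cylinder *bad* if it is spoiled or has a bad child. Call a point *bad* if it has children and all of them are bad. All other nodes are *good*.

LEMMA 6. *Suppose $\nu\ge3$ and, for some fixed $\delta\in(0,1/d)$,*

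$$\Delta_0\cdots\Delta_j\le n^{d_-/d-\delta},\qquad0\le j\le L.\tag{19}$$

*Then there is a constant $C$ such that, with high probability, $\Gamma_0$ is good and no descending path contains more than $C$ points having a bad child.*

PROOF. By Markov's inequality, $n_1\le n^{d_-/d-\delta/2}$ with high probability. A Poisson variable with mean at most $\Delta_0$ exceeds $6\Delta_0+2\lambda$ with probability at most $2^{-2\lambda}=o(1/n)$. Hence, with high probability, all degrees are at most $n^{o(1)}$. Condition on a shape with these two properties. Then a ball of fixed radius in the tree has at most $n^{o(1)}$ nodes, and $\pi\le n^{-\delta/3}$.

Fix an integer $k\ge6/\delta$. For every fixed $H$, the following hold with high probability.

(a) No spoiled cylinder is within distance $H+1$ of the root.

(b) No descending path has $3k$ pairwise separated spoiled cylinders within distance $H+1$ of it.

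Indeed, by Lemma 5, (a) fails with probability at most $n^{o(1)}\pi$. There are at most $n$ maximal descending paths, each of length $O(\lambda)$, so (b) fails with probability at most $n^{1+o(1)}(8\pi)^k=o(1)$. Note that $k$ does not depend on $H$.

Given a bad cylinder, grow a subtree $W$ downward from it as follows. Stop at any spoiled cylinder. At any other cylinder keep one bad child, and at a point keep all children. The degrees of $W$ are at most $\nu$, and its leaves are spoiled cylinders. Each of its points at a free level has at least two children.

Suppose $W$ has height at least $H$. Then some node of $W$ and its descendants in $W$ form a subtree $W'$ of height exactly $H$. Among any $\nu$ consecutive levels one is free, so $W'$ has at least $\lfloor H/(2\nu)\rfloor$ leaves. At most $\nu^{4\ell+3}$ of these are within distance $4\ell+2$ of any one leaf. If $H$ is fixed large enough, we can therefore select $3k$ pairwise separated leaves. They are all within distance $H$ of the top of $W'$, which contradicts (b).

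Thus every bad cylinder is within distance $H$ of a spoiled one. By (a), $\Gamma_0$ is good. A point with a bad child is within distance $H+1$ of a spoiled cylinder. By (b), a descending path cannot contain $3k$ such points at mutual distances exceeding $2H+4\ell+4$. Their number on the path is therefore bounded. □

For each cylinder $\Gamma$, of type $t$ say, let $\phi_\Gamma\in\mathcal H_t$ take values in $[0,1]$, equal one at the center of $\Gamma$, and vanish outside $\Gamma$. Suppose $\Gamma_0$ is good. Set $a_{\Gamma_0}=1$, and set $a_\Gamma=0$ for bad $\Gamma$. If a point $\mathbf z$ has parent $\Gamma$ and $k(\mathbf z)\ge1$ good children, give each good child $\Gamma'$ the coefficient

$$a_{\Gamma'}=-a_\Gamma\phi_\Gamma(\mathbf z)/k(\mathbf z).$$

Let $h_j$ be the sum of $a_\Gamma\phi_\Gamma$ over the cylinders at level $j$, and let $\alpha_j\le1$ be the largest $|a_\Gamma|$ at that level (zero if there is no such cylinder).

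LEMMA 7. *Suppose $\Gamma_0$ is good.*

(i) *$h_0(\mathbf x)=1$, and $h_j(\mathbf x)=0$ for $j\ge1$.*

(ii) *If $\mathbf z$ is a point at level $j\ge1$, then $h_i(\mathbf z)=0$ for $i\notin\{j-1,j\}$, and $|h_{j-1}(\mathbf z)|\le\alpha_{j-1}$. If $j\le L$, then $h_j(\mathbf z)=-h_{j-1}(\mathbf z)$.*

(iii) *Good cylinders of the same level and type are disjoint.*

(iv) *On the event in Lemma 6, $\alpha_j\le Cb^{-j}$, where $b=(\nu-1)^{1-\nu/T}$.*

PROOF. A cylinder with a nonzero coefficient is unspoiled, so it contributes only at the points of the tree adjacent to it. Its children are good, so each of them at a level at most $L$ has a good child. This gives (i) and (ii). If two cylinders of the same level and type intersect, the center of each spoils the other, which gives (iii). At least $j(1-\nu/T)-\nu$ of the levels $1,\dots,j$ are free. Along any descending path, all but $C$ of the points at these levels have $k(\mathbf z)=\nu-1$. This gives (iv). □

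In particular, when (16) and the conclusion of Lemma 6 hold, the function $h=h_0+\dots+h_L$ satisfies

$$h(\mathbf x)=1,\qquad\max_i|h(\mathbf X_i)|\le Cb^{-L}.\tag{20}$$

If the tree has no point at level $L+1$, then $h$ vanishes on the whole design. By taking $T$ large, we can make $b$ as close to $\nu-1$ as we wish.

PROOF OF THE LOWER BOUND IN THEOREM 2. Fix $u$ with $\tau<u<\sqrt{\tau^2+\kappa_-^2}$. Choose $T$ so large that

$$\chi:=\frac{d(u^2-\tau^2)}{2p\log b}<\frac{d_-}d.$$

Define the radii by $\rho_j^p=n^{-p/d}e^{u\sqrt\lambda}b^{-j}$, so that

$$\log\Delta_j=(d/p)(u\sqrt\lambda-j\log b)+O(1).$$

Take $L=\lfloor(u-\tau)\sqrt\lambda/\log b\rfloor$ if $\tau>0$, and $L=\lceil3u\sqrt\lambda/\log b\rceil$ if $\tau=0$. In both cases $\max_j\Delta_0\cdots\Delta_j=n^{\chi+o(1)}$, so (19) holds.

Fix an infinitely differentiable $\phi:\mathbb R\to[0,1]$ that is supported in $(-1,1)$ and has $\phi(0)=1$. For $\Gamma$ with center $\mathbf z$, type $t$ and level $j$, let $\phi_\Gamma$ be the periodic version of $\prod_{l\in t}\phi((y_l-z_l)/\rho_j)$. By Lemma 7(iii) and (iv), the derivatives of $h_j$ of order $i\le m+1$ are bounded by $Cb^{-j}\rho_j^{-i}$. Hence those of order at most $m$, and the Hölder constants of those of order $m$, are bounded by $Cb^{-j}\rho_j^{-p}=C\rho_0^{-p}$. It follows that

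$$\tilde h=\frac{\rho_0^p}{C(L+1)}\,h\in\mathcal F,\qquad\tilde h(\mathbf x)=n^{-p/d}e^{(u+o(1))\sqrt\lambda}.$$

If $\tau=0$, then $\Delta_0\cdots\Delta_L\to0$. With high probability there is then no point at level $L+1$, and $\tilde h$ vanishes on the design. If $\tau>0$, then (20) gives

$$\max_i|\tilde h(\mathbf X_i)|\le C\rho_L^p=\varepsilon_ne^{o(\sqrt\lambda)},$$

and we shrink $\tilde h$ by a factor $e^{o(\sqrt\lambda)}$ to meet the constraint. In either case, $R_n(\mathbf x,\varepsilon_n)\ge n^{-p/d}e^{(u+o(1))\sqrt\lambda}$ with high probability. Since $u$ can be arbitrarily close to $\sqrt{\tau^2+\kappa_-^2}$, the bound follows. □

PROOF OF THE LOWER BOUNDS IN THEOREMS 3 AND 4. For $z\in I_k$, let $\phi_z$ be the sum of the B-splines that do not vanish identically on $I_k$. The B-splines are nonnegative, sum to one, and are each supported on at most $m+1$ consecutive intervals. Thus $0\le\phi_z\le1$, $\phi_z(z)=1$, and $\phi_z(y)=0$ when $|y-z|>(m+1)/K$. Provided that all radii are at least $(m+1)/K$, we may take

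$$\phi_\Gamma(\mathbf y)=\prod_{l\in t}\phi_{z_l}(y_l),$$

and then every $h_j$ belongs to $\mathcal G$.

For Theorem 4, take $\rho_j=(m+1)/K$ and $L=\lfloor(1-\eta/2)d_-\lambda/(d\log\Delta)\rfloor$. Then $\Delta_j$ is a constant multiple of $\Delta$, so Condition 3 implies (19) and $L\to\infty$. By (20), $\Lambda_n\ge b^L/C$ with high probability. This gives the stated bound when $T$ is large enough.

For Theorem 3, suppose there is no $\delta>0$ with $K^d=O(n^{1-\delta})$. Then $K\ge n^{1/d-o(1)}$ along a subsequence. On this subsequence take $\rho_j=(m+1)\max(K^{-1},n^{-1/d})$, and let $L$ be any fixed integer. With high probability the tree has at most $n^{o(1)}$ nodes and, by Lemma 5, no spoiled cylinder. By (16) and Lemma 7(i) and (ii), the spline

$$g=\sum_{j=0}^L(L+1-j)h_j$$

then satisfies $g(\mathbf x)=L+1$ and $\max_i|g(\mathbf X_i)|\le1$. Since $L$ is arbitrary, $\Lambda_n\to\infty$ in probability along the subsequence. □
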